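# On the necessity of symmetry for the Li–Fukushima approximate gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivative-free methods for symmetric nonlinear equations $F(x)=0$ replace the gradient $J^TF$ of the norm square merit function by a difference quotient that tends to $JF$. We ask whether the identity $JF=J^TF$ forces the Jacobian $J$ to be symmetric. We prove that it does for Lipschitz $C^1$ maps of $R^n$ that become strongly monotone after multiplication by a symmetric matrix, as happens in strongly convex-strongly concave saddle problems. If such a map has condition number $\kappa$ and the identity holds everywhere with relative error $\eta\le1$, then its relative distance from the gradient maps is at most $(2\kappa)^C\eta^{1/(2\kappa+4)}$, in every dimension. For $n\ge3$ and $\kappa\ge128$ this distance can be as large as $c_0\eta^{128/\kappa}$, so the order $1/\kappa$ of the exponent is sharp. If the Jacobian is only assumed to be bounded and uniformly nonsingular, the identity forces symmetry when $n\le2$ or the Jacobian at the solution is definite. We construct smooth counterexamples for every other dimension and inertia.

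**Keywords.** Symmetric nonlinear equations, derivative-free method, saddle problem, Beltrami field, Hölder stability.

**AMS subject classification 2020.** 65H10, 90C30, 37D10.

## 1 Introduction

A symmetric Jacobian allows one to approximate the gradient of the squared residual with one extra function value. The aim of this paper is to find out how much symmetry this device really needs.

We consider the nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is of class $C^1$, with Jacobian $J(x)$. The system is called symmetric if $J(x)=J(x)^T$ for all $x$, or equivalently if $F$ is a gradient. Li and Fukushima [11] introduced an approximate gradient for such systems. It underlies the descent quasi-Newton method of [8], the Fletcher-Reeves type method of [12] and the Hestenes-Stiefel (HS) type method of Zhou and Chen [18]. Recently, Su, Zhang and Zhao [17] obtained a dimension-free global linear rate for symmetric systems with bounded and uniformly nonsingular Jacobian, using Moreau envelopes of the potential.

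All these works assume symmetry. However, the convergence analysis in [18] uses it only through the identity

$$J(x)F(x)=J(x)^TF(x),\qquad \forall x\in R^n. \tag{1.2}$$

This amounts to $n-1$ conditions at each point, while symmetry amounts to $n(n-1)/2$. It is therefore natural to ask whether there are well-conditioned nonsymmetric systems that satisfy (1.2), exactly or approximately. We have not found this question in the literature.

The identity itself is known in other fields. For $n=3$ it reads $\operatorname{curl}F\times F=0$ and defines the Beltrami fields of fluid mechanics [1]. See [5] for higher dimensions and [6, 16] for local constructions. The rigidity theorems for these fields in [7, 13, 15] require $\operatorname{div}F=0$, together with decay at infinity or conditions on the ratio of $\operatorname{curl}F$ to $F$. They do not apply to our maps, which grow linearly and have unrestricted divergence. The identity also says that the orbits of $\dot x=F(x)$ solve $\ddot x=\frac12\nabla\|F\|^2$. Boulmezaoud, Cieutat and Daniilidis [4] studied this second order system when a convex potential is given. For us, the existence of a potential is the point at issue.

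We obtain three results.

- Suppose that $F$ is Lipschitz and $SF$ is strongly monotone for some symmetric matrix $S$. Then (1.2) implies symmetry. A relative error $\eta\le1$ in (1.2) implies a relative distance at most $(2\kappa)^C\eta^{1/(2\kappa+4)}$ from the gradient maps. Here $\kappa$ is the condition number of Assumption 3.2 and $C$ is an absolute constant (Theorem 3.2).
- In the same class, for $n\ge3$ and $\kappa\ge128$, the exponent cannot exceed $128/\kappa$ (Theorem 4.2). In contrast, the exponent is $1$ when $F$ itself is strongly monotone.
- Suppose only that $J$ is bounded and uniformly nonsingular. Then (1.2) implies symmetry if $n\le2$ or $J$ is definite at the solution. The implication fails for every other dimension and inertia (Theorems 3.1 and 4.1).

Section 2 gives the motivation and states the problem. Section 3 proves the positive results, and Section 4 constructs the nonsymmetric systems.

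## 2 Motivation and the problem

Let $f(x)=\frac12\|F(x)\|^2$, so that $\nabla f=J^TF$. At an iterate $x_k$, the HS type method of [18] computes

$$g_k=\frac{F(x_k+\epsilon_kF(x_k))-F(x_k)}{\epsilon_k}, \tag{2.1}$$

and then a direction $d_k$ with $d_k^Tg_k=-\|g_k\|^2$ and $\|d_k\|=O(\|g_k\|)$. As $\epsilon_k\to0$, the quotient (2.1) tends to $JF$. Thus it approximates $\nabla f$ up to the systematic error

$$E(x)=\big(J(x)-J(x)^T\big)F(x). \tag{2.2}$$

We measure the size of this error, and the distance from $F$ to the symmetric systems, by

$$\eta(F)=\inf\{\eta\ge0:\ \|E\|\le\eta\|\nabla f\| \text{ on } R^n\},$$

$$D(F)=\inf\{D\ge0:\ \|F-\nabla\phi\|\le D\|F\| \text{ on } R^n \text{ for some } \phi\in C^1(R^n)\}.$$

If $D(F)=0$, then the integral of $F$ over every closed path vanishes, and so the system is symmetric. Our problem is to bound $D(F)$ in terms of $\eta(F)$.

Some global hypothesis is needed for this. Identify $R^3$ with $\mathbb C\times R$ and let

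$$F(w,z)=\big(a(z)w,\ 2z\big),\qquad a(z)=\frac{z+i}{z-i}. \tag{2.3}$$

Since $|a|=1$ and $2za'+a^2=1$, we have $f=\frac12|w|^2+2z^2$ and $JF=(w,4z)=\nabla f$. The level sets of $f$ are bounded, $F$ is smooth and $\det J=2$. Hence $F$ satisfies all the hypotheses that [18] places on the system except symmetry, which fails because $a(1)=i$. However, the Jacobian of (2.3) is unbounded. From now on we consider systems that are well conditioned on the whole space.

## 3 Symmetry and stability properties

In this section we first treat the definite case and then the saddle case. We use the following two assumptions.

**Assumption 3.1** There are constants $0<m\le M$ such that

$$m\|d\|\le\|J(x)d\|\le M\|d\|,\qquad\forall x,d\in R^n.$$

**Assumption 3.2** There are constants $0<m\le M$ and a symmetric matrix $S$ with $\|S\|\le1$ such that

$$\|J(x)\|\le M,\qquad d^TSJ(x)d\ge m\|d\|^2,\qquad\forall x,d\in R^n.$$

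In both cases we put $\kappa=M/m$. The choice $S=I$ gives the strongly monotone equations, and $S=\operatorname{diag}(I,-I)$ covers strongly convex-strongly concave saddle problems.

Assumption 3.2 implies Assumption 3.1. Under the latter, $F$ is a diffeomorphism of $R^n$ by Hadamard's theorem [14]. So it has a unique zero $x^*$, and $m\|x-x^*\|\le\|F(x)\|\le M\|x-x^*\|$. Translating $x$ and scaling $F$ change neither $\eta(F)$ nor $D(F)$. In the proofs of this section we therefore take

$$x^*=0,\qquad M=1,\qquad m=1/\kappa.$$

Let $\Phi_t$ be the flow of $\dot x=F(x)$. It is of class $C^1$, and $\Phi_t$ has Lipschitz constant at most $e^{|t|}$. For a Lipschitz path $\gamma$, let $|\gamma|$ be its length and let $\Gamma(\gamma)=\int_\gamma F^Tdx$. The first lemma is a form of Kelvin's circulation theorem [1].

**Lemma 3.1.** *Let Assumption 3.1 hold. Then*

$$\frac{d}{dt}\Big[\Phi_t'(x)^TF(\Phi_tx)\Big]=\nabla_x\|F(\Phi_tx)\|^2+\Phi_t'(x)^TE(\Phi_tx). \tag{3.1}$$

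*Moreover, every Lipschitz path $\gamma$ from $x$ to $y$ satisfies*

$$\frac{d}{dt}\Gamma(\Phi_t\gamma)=\|F(\Phi_ty)\|^2-\|F(\Phi_tx)\|^2+\int_{\Phi_t\gamma}E^Tdx, \tag{3.2}$$

$$|\Gamma(\gamma)-F(x)^T(y-x)|\le|\gamma|^2. \tag{3.3}$$

*Proof.* Since $\frac d{dt}\Phi_t'=J\Phi_t'$, the left side of (3.1) equals $\Phi_t'^T(J^TF+JF)=\Phi_t'^T(2\nabla f+E)$, which is the right side. Integrating (3.1) along $\gamma$ gives (3.2). Finally, (3.3) holds because $\|F-F(x)\|\le|\gamma|$ on $\gamma$. □

**Theorem 3.1.** *(i) If Assumption 3.2 holds with $S=\pm I$, then $D(F)\le\kappa\,\eta(F)/2$.*

*(ii) Let Assumption 3.1 and (1.2) hold. Then $J(x^*)$ is symmetric. If $n\le2$ or $J(x^*)$ is definite, then $J(x)$ is symmetric for all $x$.*

*Proof.* (i) Replacing $F$ by $-F$ if necessary, we take $S=I$. For $t\le0$ we have $\|\Phi_t'\|\le e^{mt}$ and $\|F(\Phi_tx)\|\le e^{mt}\|F(x)\|$. Put $\phi(x)=\int_{-\infty}^0\|F(\Phi_tx)\|^2dt$. Integration of (3.1) gives

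$$F(x)-\nabla\phi(x)=\int_{-\infty}^0\Phi_t'(x)^TE(\Phi_tx)\,dt. \tag{3.4}$$

Since $\|E\|\le\eta(F)\|F\|$, the right side has norm at most $\eta(F)\|F(x)\|/(2m)$.

(ii) Dividing $E(sd)=0$ by $s$ and letting $s\to0$, we get $(J(0)-J(0)^T)J(0)d=0$ for all $d$. Hence $J(0)$ is symmetric. For $n\le2$, a skew-symmetric matrix that annihilates a nonzero vector is zero, which proves the claim in this case.

Now let $J(0)$ be definite, say positive definite. Let $U$ be the set of points $x$ with $\Phi_tx\to0$ as $t\to-\infty$. The backward flow contracts a small ball about $0$ exponentially. Hence $U$ is open, connected and invariant, and $\Phi_t'$ and $F\circ\Phi_t$ decay exponentially as $t\to-\infty$, locally uniformly on $U$. So (3.4) holds on $U$, and $J$ is symmetric there.

The eigenvalues of $J$ avoid $(-m,m)$, so $J\succeq mI$ on $U$ by connectedness. It follows that $\|F(\Phi_tx)\|\le e^{mt}\|F(x)\|$ for $t\le0$ and $x\in U$. By continuity this also holds on the closure of $U$. Thus $U$ is closed, and $U=R^n$. □

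For a saddle problem, almost every orbit is unbounded in both time directions, and (3.4) is not available. We shall instead build two candidate potentials and compare them.

In Lemmas 3.2–3.4 and the proof of Theorem 3.2, Assumption 3.2 holds and $\eta(F)\le\eta$ with $0<\eta\le1$. In particular $\|E(x)\|\le\eta\|x\|$. We set

$$\delta=\eta^{1/(2\kappa+4)},$$

and we write $a=O(b)$ if $|a|\le(2\kappa)^Cb$ for an absolute constant $C$.

Assumption 3.2 gives $\|Sd\|\ge m\|d\|$. Let $X_+$ and $X_-$ be the positive and negative spectral subspaces of $S$, and write $d=d_++d_-$ accordingly. With $|d|_S=(d^T(S^2)^{1/2}d)^{1/2}$ we have

$$Q(d):=d^TSd=|d_+|_S^2-|d_-|_S^2,\qquad \sqrt m\,\|d\|\le|d|_S\le\|d\|.$$

The stable leaf $W^s(x)$ is the set of $y$ with $\Phi_ty-\Phi_tx\to0$ as $t\to+\infty$. The unstable leaf $W^u(x)$ is defined in the same way with $t\to-\infty$. Each family partitions $R^n$, and the flow maps leaves to leaves. The next lemma is the classical cone argument of hyperbolic dynamics [10]. We include the proof because we need its constants.

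**Lemma 3.2.** *(i) If $y\in W^s(x)$ and $t\ge0$, then $\|\Phi_ty-\Phi_tx\|\le\sqrt\kappa\,e^{-mt}\|y-x\|$.*

*(ii) Each stable leaf is the graph of a map $X_-\to X_+$ with Lipschitz constant at most $\lambda=1-m/2$ in the norm $|\cdot|_S$.*

*(iii) The same statements hold for unstable leaves, with time reversed and $X_\pm$ interchanged.*

*(iv) The set $W^s(x)\cap W^u(y)$ consists of one point $[x,y]$, and*

$$\|[x,y]-x\|+\|[x,y]-y\|=O(\|x-y\|).$$

*Proof.* For any $x,y$, the difference $\Delta(t)=\Phi_ty-\Phi_tx$ satisfies

$$\frac d{dt}Q(\Delta)\ge2m\|\Delta\|^2. \tag{3.5}$$

If $y\in W^s(x)$, it follows that $Q(\Delta(t))\le0$ for all $t\ge0$. Conversely, suppose that this inequality holds for all $t\ge0$. Since $\|\Delta(t+s)\|\ge e^{-s}\|\Delta(t)\|$ for $s\ge0$, we obtain

$$\|\Delta(t)\|^2\ge-Q(\Delta(t))\ge2m\int_t^\infty\|\Delta\|^2\ge m\|\Delta(t)\|^2. \tag{3.6}$$

By (3.5) and (3.6), $m\|\Delta(t)\|^2\le-Q(\Delta(t))\le e^{-2mt}\|\Delta(0)\|^2$. So $y\in W^s(x)$, and (i) holds. At $t=0$, (3.6) gives $|\Delta_+|_S^2\le(1-m)|\Delta_-|_S^2$. Thus the leaf is a $\lambda$-Lipschitz graph over a subset of $X_-$.

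To see that this subset is all of $X_-$, fix $a\in X_-$ and $T>0$. By (3.5), the $C^1$ map $\xi\mapsto(\Phi_T(a+\xi))_+$ of $X_+$ does not decrease $|\cdot|_S$-distances. Its image is closed, and it is open by the inverse function theorem, so the map is onto. Hence there is $y_T\in a+X_+$ with $\Phi_Ty_T-\Phi_Tx\in X_-$. Then $Q(\Phi_ty_T-\Phi_tx)\le0$ for $0\le t\le T$. The case $t=0$ shows that $y_T$ stays bounded as $T\to\infty$, and any cluster point lies in $W^s(x)\cap(a+X_+)$. This proves (ii). Replacing $(F,S)$ by $(-F,-S)$ gives (iii).

By the contraction principle, the two graphs in (iv) meet in exactly one point $p$. Each of the numbers $|p_--x_-|_S$ and $|p_+-y_+|_S$ is at most $\lambda$ times the other plus $|x-y|_S$. So both are at most $2\kappa|x-y|_S$, and (iv) follows. □

For two points $x,y$ of one leaf, let $\gamma_{xy}$ be the path from $x$ to $y$ in this graph that lies over a straight segment. Its length is $O(\|x-y\|)$. Put $\sigma(x,y)=\Gamma(\gamma_{xy})$. By (3.3),

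$$\sigma(x,y)=F(x)^T(y-x)+O(\|y-x\|^2). \tag{3.7}$$

**Lemma 3.3.** *Let $x,y,z$ lie in one leaf and have norms at most $R$. Let $|t|\le1$, and put $a_t(x)=\int_0^t\|F(\Phi_sx)\|^2ds$. Then*

$$\sigma(x,y)+\sigma(y,z)=\sigma(x,z)+O(\delta^4R^2), \tag{3.8}$$

$$\sigma(\Phi_tx,\Phi_ty)-\sigma(x,y)=a_t(y)-a_t(x)+O(\delta^4R^2). \tag{3.9}$$

*Proof.* Let $\gamma$ be a closed Lipschitz path in a stable leaf, with length $O(R)$ and at distance $O(R)$ from the origin. For $s\ge0$, Lemma 3.2 gives $|\Phi_s\gamma|=O(e^{-ms}R)$, while $\|E\|=O(\eta e^sR)$ on $\Phi_s\gamma$. By (3.2) and (3.3),

$$\Gamma(\gamma)=O\big((e^{-2mT}+\eta e^T)R^2\big),\qquad\forall T\ge0.$$

Choose $T$ so that $e^{-(1+2m)T}=\eta$. Both terms in the inner bracket then equal $\eta^{2/(\kappa+2)}=\delta^4$, and so $\Gamma(\gamma)=O(\delta^4R^2)$. The same bound holds in unstable leaves, by reversing time.

Applied to the triangle with vertices $x,y,z$, this bound gives (3.8). It also shows that $\sigma(\Phi_tx,\Phi_ty)=\Gamma(\Phi_t\gamma_{xy})+O(\delta^4R^2)$. Now (3.9) follows from (3.2), because $\eta\le\delta^4$. □

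For $x\in R^n$ put $u(x)=[x,0]\in W^u(0)$ and $v(x)=[0,x]\in W^s(0)$. Then $x=[u(x),v(x)]$, and $u$ and $v$ commute with the flow. The two candidate potentials are

$$\phi_1(x)=\sigma(0,u(x))+\sigma(u(x),x),\qquad \phi_2(x)=\sigma(0,v(x))+\sigma(v(x),x).$$

Their difference $K=\phi_1-\phi_2$ is the integral of $F$ around a quadrilateral with stable and unstable sides. Such quadrilaterals, and the contraction argument of Lemma 3.3, are familiar from the study of invariant 2-forms of Anosov flows (see, for example, [9]). The key step here is that $K$ hardly changes when $u$ and $v$ are moved by the flow *separately*. This allows us to send both of them to the solution.

**Lemma 3.4.** *We have $K(x)=O(\delta^2\|x\|^2)$. Moreover, there is a constant $L=O(1)$ such that*

$$|\phi_1(y)-\phi_1(x)-F(x)^T(y-x)|\le L\big(\|y-x\|^2+\delta^2\|x\|^2\big),\qquad\forall x,y\in R^n. \tag{3.10}$$

*Proof.* By (3.7), $\phi_1(x)$ and $\phi_2(x)$ are $O(\|x\|^2)$. We first check the relation

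$$\phi_i(y)-\phi_i(x)=F(x)^T(y-x)+O\big(\|y-x\|^2+\delta^4\|x\|^2\big) \tag{3.11}$$

in three cases:

(a) $i=1$ and $y\in W^s(x)$;

(b) $i=2$ and $y\in W^u(x)$;

(c) $i\in\{1,2\}$ and $y=\Phi_tx$ with $|t|\le\delta^2$.

In case (a) we have $u(y)=u(x)$, so (3.11) follows from (3.8) and (3.7). Case (b) is the same. In case (c), two applications of (3.9) give $\phi_i(\Phi_tx)-\phi_i(x)=a_t(x)+O(\delta^4\|x\|^2)$. Both $a_t(x)$ and $F(x)^T(\Phi_tx-x)$ equal $t\|F(x)\|^2+O(t^2\|x\|^2)$, which gives (3.11).

Write $u=u(x)$ and $v=v(x)$, and let $|t|\le\delta^2$. The points $\Phi_tx$ and $p=[\Phi_tx,x]=[\Phi_tu,v]$ are within $O(\delta^2\|x\|)$ of $x$. We claim that

$$\phi_i(p)-\phi_i(x)=F(x)^T(p-x)+O(\delta^4\|x\|^2),\qquad i=1,2.$$

For $i=1$, go from $x$ to $\Phi_tx$ by (c), and then from $\Phi_tx$ to $p$ by (a). For $i=2$, go from $x$ to $p$ by (b). Subtracting the two relations, and repeating the argument with the two families of leaves interchanged, we get

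$$K([\Phi_tu,v])-K(x)=O(\delta^4\|x\|^2),\qquad K([u,\Phi_tv])-K(x)=O(\delta^4\|x\|^2). \tag{3.12}$$

Now let $x_j=[\Phi_{-j\delta^2}u,\Phi_{j\delta^2}v]$ for $j\ge0$, so that $x_0=x$. By Lemma 3.2, $\|x_j\|=O(e^{-mj\delta^2}\|x\|)$, and hence $K(x_j)\to0$. By (3.12), $K(x_{j+1})-K(x_j)=O(\delta^4\|x_j\|^2)$. Therefore

$$K(x)=O\Big(\delta^4\|x\|^2\sum_{j\ge0}e^{-2mj\delta^2}\Big)=O(\delta^2\|x\|^2).$$

Finally, for arbitrary $x,y$ and $p=[x,y]$ we have

$$\phi_1(y)-\phi_1(x)=\big(\phi_1(p)-\phi_1(x)\big)+\big(\phi_2(y)-\phi_2(p)\big)+K(y)-K(p).$$

Cases (a) and (b), Lemma 3.2(iv) and the bound on $K$ give (3.10). □

We can now prove the main result of this section. The passage from $\phi_1$ to a differentiable function is a version of Ilmanen's lemma [3], carried out with the convex envelope formula of [2].

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let Assumption 3.2 hold, and let $\eta(F)\le\eta$ with $0<\eta\le1$. Then there is a function $\phi$ whose gradient is Lipschitz with constant $(2\kappa)^CM$ and satisfies*

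$$\|F(x)-\nabla\phi(x)\|\le(2\kappa)^C\,\eta^{1/(2\kappa+4)}\,\|F(x)\|,\qquad\forall x\in R^n.$$

*Proof.* Define

$$P_x^\pm(y)=\phi_1(x)+F(x)^T(y-x)\pm L\big(\|y-x\|^2+\delta^2\|x\|^2\big)+L\|y\|^2,\qquad \Psi=\inf_xP_x^+.$$

By (3.10), $P_x^-\le\phi_1+L\|\cdot\|^2\le\Psi\le P_x^+$ for every $x$. The function $P_x^-$ is affine. Hence the largest convex minorant $\Psi_c$ of $\Psi$ satisfies

$$P_x^-\le\Psi_c\le P_x^+,\qquad\forall x\in R^n. \tag{3.13}$$

Each $P_x^+$ is a quadratic with Hessian $4LI$, so $\Psi(y+d)+\Psi(y-d)\le2\Psi(y)+4L\|d\|^2$. For fixed $d$, the function

$$y\mapsto\tfrac12\big(\Psi_c(y+d)+\Psi_c(y-d)\big)-2L\|d\|^2$$

is therefore a convex minorant of $\Psi$, and so it is at most $\Psi_c$. Thus both $\Psi_c$ and $2L\|\cdot\|^2-\Psi_c$ are convex. It follows that $\phi=\Psi_c-L\|\cdot\|^2$ has a $2L$-Lipschitz gradient.

Let $\|d\|=\delta\|x\|$. Evaluating (3.13) at $x$ and at $x+d$ gives

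$$|\phi(x+d)-\phi(x)-F(x)^Td|\le3L\delta^2\|x\|^2.$$

Hence $|(\nabla\phi(x)-F(x))^Td|\le4L\delta^2\|x\|^2$ for all such $d$. So $\|\nabla\phi(x)-F(x)\|\le4L\delta\|x\|\le4L\kappa\delta\|F(x)\|$ for $x\ne0$, and for $x=0$ by continuity. □

Letting $\eta\to0$, we obtain the following result.

**Corollary 3.1.** *Under Assumption 3.2, the identity (1.2) holds if and only if the system is symmetric.*

**Remark 3.1** For a linear map satisfying Assumption 3.1 we have $\|J-J^T\|\le M\eta(F)$, and hence $D(F)\le\kappa\,\eta(F)/2$, as in Theorem 3.1(i). One might therefore suspect that the small exponent in Theorem 3.2 is caused by the proof. The next section shows that its order is correct.

## 4 Nonsymmetric systems in the indefinite case

In this section we construct one family of maps which shows that both Theorem 3.1(ii) and the order of the exponent in Theorem 3.2 are sharp. Write the points of $R^3$ as $(w,z)\in\mathbb C\times R$, and put $r=|w|$, $q=r^2$ and $y=z^2$. The maps have the form

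$$F(w,z)=\big((-Ac+ib)\,w,\ Az\big), \tag{4.1}$$

where $A,b,c$ are real functions of $(q,y)$. Away from the $z$-axis, $F$ is close to the saddle $(-w,z)$. Far out along the axis, the contraction $c$ weakens and the rotation $b$ takes over. The factor $A\approx1$ is chosen to cancel the error (2.2).

The parameters are $\nu\in[0,1/2]$, $\tau\in(0,1/8]$ and $N\ge2$. In this section the constants in $O(\cdot)$ are absolute. Let $h(G)=N^2(1+G)^2$, and define $G\ge0$ and $t\ge0$ by

$$qy=G\,h(G)^\nu\big(h(G)+y\big)^{1-\nu},\qquad t=y/h(G).$$

The right side of the first equation increases from $0$ to $\infty$ with positive $G$-derivative. So $G$ and $t$ are smooth on the closed quadrant $q,y\ge0$. Fix a smooth nondecreasing concave function $\chi$ that equals the identity on $[0,1/8]$ and is constant on $[1/4,\infty)$. Define

$$c=\frac{1+\nu t}{1+t},\qquad b=\chi\big(\tau t(1+t)^{\nu-1}\big). \tag{4.2}$$

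On the open quadrant we have $q=G(1+t)^{1-\nu}/t$ and $y=h(G)t$. Hence $s=\log G$ and $\ell=\log t$ are global coordinates there. A dot will denote $\partial_\ell$. Put

$$k=\frac{2G}{1+G},\quad \mu=\frac1{1+ck},\quad \theta=\frac t{1+t},\quad p=\frac qy,\quad \omega=\sqrt{\frac G{h(G)}}=\frac1{2N\cosh(s/2)}.$$

Then $0\le k\le2$, $\omega\le1/(2N)$ and $\int_R\omega\,ds=\pi/N$. From $d\log q=ds-c\,d\ell$ and $d\log y=k\,ds+d\ell$ we get

$$q\partial_q=\mu(\partial_s-k\partial_\ell),\qquad y\partial_y=\mu(c\,\partial_s+\partial_\ell). \tag{4.3}$$

We have $\dot c=-(1-\nu)t/(1+t)^2$, and the argument of $\chi$ in (4.2) has logarithmic $\ell$-derivative $c$. Together with the concavity of $\chi$, this gives

$$\max\Big\{\nu,\frac1{1+t}\Big\}\le c\le1,\quad 0\le-\dot c\le c\theta,\quad|\ddot c|\le\theta,\quad 0\le b\le\min\Big\{\frac14,\theta\Big\},\quad0\le\dot b\le cb. \tag{4.4}$$

Since $p=\omega^2(1+t)^{1-\nu}/t^2$, we also have

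$$\dot p=-(1+c)p,\qquad p\theta^2\le\frac{\omega^2}{1+t}\le\omega^2c,\qquad\frac{p\theta}{1+c^2p}\le\omega. \tag{4.5}$$

For the last inequality, note that $t\le1$ implies $c\ge1/2$ and hence $1+c^2p\ge\sqrt p$. On the other hand,

$$t\ge1\quad\Longrightarrow\quad p\le\frac{4\omega^2}{1+t}\le\omega<1. \tag{4.6}$$

**Lemma 4.1.** *The equation*

$$A\big(A_q+(Ac)_y\big)=-\mu b^2/y \tag{4.7}$$

*has a positive solution that is $C^\infty$ on the closed quadrant and satisfies*

$$|A-1|+|qA_q|+|yA_y|=O(1/N). \tag{4.8}$$

*Proof.* For $B=A^2$, the equation is linear:

$$B_q+cB_y=-2\mu(\dot cB+b^2)/y. \tag{4.9}$$

Its coefficients are smooth on the closed quadrant, because $t/y=1/h(G)$. Its characteristics solve $dy/dq=c\in(0,1]$. From any point of the closed quadrant they enter the open quadrant and exist for all larger $q$. Since $G$ is increasing in $q$ and $y$, and $G\to\infty$ as $q\to\infty$ for fixed $y>0$, we have $G\to\infty$ along them.

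By (4.3), in the open quadrant (4.9) is equivalent to $B_s+VB_\ell=\alpha B-\beta$, where

$$V=\frac{cp-k}{1+c^2p},\qquad\alpha=\frac{-2p\dot c}{1+c^2p},\qquad\beta=\frac{2pb^2}{1+c^2p}.$$

We have $|V|\le2$, since $c\ge1/2$ for $t\le1$ and $p<1$ for $t\ge1$. As a function of $p$ and $c$, $V$ satisfies

$$\partial_pV=\frac{c(1+ck)}{(1+c^2p)^2}\ge0,\qquad \partial_cV=\frac{p(1+2ck-c^2p)}{(1+c^2p)^2}\ge-\frac p{1+c^2p}.$$

The logarithmic $\ell$-derivative of $p/(1+c^2p)$ is at most $4$ in absolute value. So (4.4) and (4.5) give

$$V_\ell\le\omega,\qquad0\le\alpha,\beta\le2\omega,\qquad|\alpha_\ell|+|\beta_\ell|=O(\omega). \tag{4.10}$$

Let $\ell(s)$ solve $d\ell/ds=V$ with $\ell(s_0)=\ell_0$. With all integrals taken along this curve, define

$$B(s_0,\ell_0)=\exp\Big(-\int_{s_0}^\infty\alpha\Big)+\int_{s_0}^\infty\beta\,\exp\Big(-\int_{s_0}^s\alpha\Big)\,ds. \tag{4.11}$$

This function solves the equation along every characteristic. By (4.10), $B\ge e^{-2\pi/N}$ and $B=1+O(1/N)$. Moreover,

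$$0<\frac{\partial\ell(s)}{\partial\ell_0}=\exp\int_{s_0}^sV_\ell\le e^{\pi/N},\qquad s\ge s_0. \tag{4.12}$$

So we may differentiate (4.11) in $\ell_0$, and we find $B_\ell=O(1/N)$. The equation then gives $B_s=O(1/N)$, and (4.8) follows from (4.3).

It remains to prove smoothness. All $\ell$-derivatives of $\log c$ and $\log p$ of positive order are bounded, and those of $c$ and $b$ are bounded by multiples of $\theta$. Hence $\partial_\ell^jV$, $\omega^{-1}\partial_\ell^j\alpha$ and $\omega^{-1}\partial_\ell^j\beta$ are bounded for every $j$. Repeated differentiation of (4.12) shows that each $\ell_0$-derivative of $\ell(s)$ grows at most polynomially in $s-s_0$. Since $\omega$ decays exponentially, (4.11) is $C^\infty$ in $\ell_0$.

Thus $B$ is smooth on every curve $G=G_1>0$. The characteristic from any point of the closed quadrant crosses such a curve transversally. Solving (4.9) from that curve shows that $B$ is smooth up to the boundary. □

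**Lemma 4.2.** *Let $F$ be given by (4.1), (4.2) and Lemma 4.1, and let $S=\operatorname{diag}(-1,-1,1)$. If $N$ exceeds an absolute constant, then $F$ is $C^\infty$ and*

$$\|J\|\le8,\qquad d^TSJd\ge\frac c8\|d\|^2,\qquad\det J\ge\frac{b^2+c^2}5-O(1/N). \tag{4.13}$$

*Moreover, $E=0$ wherever $\tau t(1+t)^{\nu-1}\le1/8$, and $\|E\|\le t^{-1/2}\|\nabla f\|$ wherever $t\ge1$.*

*Proof.* Smoothness follows from Lemma 4.1. By continuity it suffices to consider $rz\neq0$. Put $\rho=r/z$, so that $\rho^2=p$. In the orthonormal cylindrical frame, $S$ is unchanged and $F=(-Acr,\,br,\,Az)$. By (4.3),

$$J=\begin{pmatrix}-Ac-2cqA_q+2A\mu k\dot c&-b&-2\rho(cyA_y+A\mu\dot c)\\ b-2\mu k\dot b&-Ac&2\rho\mu\dot b\\ 2qA_q/\rho&0&A+2yA_y\end{pmatrix}.$$

Equation (4.7) says precisely that

$$J_{13}-J_{31}=2\rho\mu b^2/A. \tag{4.14}$$

By (4.5), $|\rho|\theta\le\omega\sqrt c$. Hence $J_{23}$ and $J_{13}-J_{31}$ are $O(\sqrt c/N)$. If $p\le1$, then (4.8) gives $J_{13}=O(\sqrt c/N)$. If $p\ge1$, then $c\ge1/2$ by (4.6), and (4.8) gives $J_{31}=O(\sqrt c/N)$. In both cases,

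$$|J_{13}|+|J_{31}|+|J_{23}|=O(\sqrt c/N),\qquad J_{33}=1+O(1/N).$$

For large $N$, (4.4) and (4.8) also give

$$\tfrac34c\le-J_{11}\le6,\qquad\tfrac34c\le-J_{22}\le2,\qquad0\le-(J_{12}+J_{21})=2\mu k\dot b\le c.$$

These bounds imply $\|J\|\le8$. For $d=(d',d_3)$ with $d'\in R^2$, and for large $N$, they yield

$$d^TSJd\ge\frac c4\|d'\|^2+\frac34d_3^2-O\Big(\frac{\sqrt c}N\Big)\|d'\||d_3|\ge\frac c8\|d\|^2.$$

The leading $2\times2$ minor of $J$ is at least $\frac9{16}c^2+b^2-bc\ge\frac15(b^2+c^2)$, and it differs from $\det J$ by $O(1/N)$. This proves (4.13).

Multiplying out $(J-J^T)F$, with the help of (4.14) and $\mu(1+ck)=1$, we find

$$E=2r\,(\dot b-cb)\,\big(\mu kb,\ A,\ -\mu\rho b\big)^T. \tag{4.15}$$

Where $\tau t(1+t)^{\nu-1}\le1/8$, we have $\dot b=cb$, and so $E=0$.

Finally let $t\ge1$. Then $|\rho|\le t^{-1/2}/N$ by (4.6). For large $N$, (4.15) and $|\dot b-cb|\le1/4$ give $\|E\|\le r$. The third component of $\nabla f=J^TF$ equals $z(1+O(1/N))$. Hence $\|E\|\le2|\rho|\,\|\nabla f\|\le t^{-1/2}\|\nabla f\|$. □

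We now fix $N$, once and for all, so large that Lemma 4.2 holds and the error term in (4.13) is at most $1/650$.

**Lemma 4.3.** *There is an absolute constant $c_0>0$ such that $D(F)\ge8c_0\tau$ for the maps (4.1).*

*Proof.* Consider the horizontal circle on which $G=t=1$ and $z>0$. There $1\le r\le\sqrt2$, $z=2N$ and $b=\tau2^{\nu-1}\ge\tau/2$. The tangential component of $F$ is the constant $br\ge\tau/2$, while that of a gradient has mean zero. Hence, for every $\phi\in C^1$, we have $\|F-\nabla\phi\|\ge\tau/2$ somewhere on the circle. Since $\|F\|\le8(2N+2)$ there, the claim follows. □

To pass to $n>3$, we replace $F$ by $(x,x')\mapsto(F(x),S'x')$ and $S$ by $\operatorname{diag}(S,S')$, where $S'$ is diagonal with entries $\pm1$. This preserves the first two bounds in (4.13) and uniform nonsingularity. It does not increase $\eta(F)$, and it does not decrease $D(F)$.

**Theorem 4.1.** *Let $n\ge3$, and let $S$ be an indefinite diagonal matrix with entries $\pm1$. There is a $C^\infty$ map $F:R^n\to R^n$ with the following properties.*

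*(i) Assumption 3.1 holds with absolute constants $m$ and $M$.*

*(ii) The identity (1.2) holds, but $D(F)\ge c_0$. In particular, the system is not symmetric.*

*(iii) The matrix $J(x^*)$ has the inertia of $S$, and $d^TSJ(x)d>0$ for all $x$ and all $d\ne0$.*

*Proof.* Take $\nu=0$ and $\tau=1/8$. Then the argument of $\chi$ never exceeds $1/8$, so $E\equiv0$. Also $c+8b=1$, and hence $b^2+c^2\ge1/65$. By (4.13), $\det J\ge1/650$ and $\|J\|\le8$, which gives (i). Lemma 4.3 completes (ii). Property (iii) follows from (4.13) and $J(0)=A(0,0)\operatorname{diag}(-1,-1,1)$.

Every indefinite sign pattern of length $n\ge3$ contains $(-1,-1,1)$ or its negative, up to order. So the general case follows by adding coordinates to $F$ or to $-F$ as above. □

**Remark 4.1** By (iii), strong monotonicity of $SF$ cannot be weakened to strict monotonicity in Corollary 3.1, even when $J$ remains uniformly nonsingular. Along the $z$-axis, two eigenvalues of $J$ tend to $\pm i/8$, so the system is not symmetric in any inner product. Nevertheless, the quotient (2.1) tends to the exact gradient of $f$ at every point.

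**Theorem 4.2.** *Let $n\ge3$, $\kappa\ge128$ and $0<\eta\le1$. There is a $C^\infty$ map $F:R^n\to R^n$ satisfying Assumption 3.2 with $M/m=\kappa$ such that*

$$\eta(F)\le\eta,\qquad D(F)\ge c_0\,\eta^{128/\kappa}.$$

*Proof.* It suffices to treat $n=3$. Take $\nu=64/\kappa$ and $\tau=\eta^{2\nu}/8$. Since $c\ge\nu$, (4.13) gives Assumption 3.2 with $M=8$ and $m=\nu/8$.

At a point where $E\ne0$, Lemma 4.2 gives $\tau t^\nu\ge\tau t(1+t)^{\nu-1}>1/8$. Hence $t>\eta^{-2}\ge1$ there, and the same lemma gives $\|E\|\le\eta\|\nabla f\|$. Finally, $D(F)\ge c_0\eta^{2\nu}$ by Lemma 4.3. □

Theorems 3.2 and 4.2 combine to give the following result.

**Corollary 4.1.** *Let $n\ge3$, $\kappa\ge128$ and $0<\eta\le1$. Let $\mathcal D$ be the supremum of $D(F)$ over all $C^1$ maps of $R^n$ that satisfy Assumption 3.2 with $M/m=\kappa$ and have $\eta(F)\le\eta$. Then*

$$c_0\,\eta^{128/\kappa}\le\mathcal D\le(2\kappa)^C\,\eta^{1/(2\kappa+4)}.$$

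In particular, $JF$ can agree with $\nabla f$ to relative accuracy $e^{-\kappa}$ on the whole space while $F$ stays at a fixed positive distance from all gradient maps.

## 5 Conclusions

For systems satisfying Assumption 3.2, the Li–Fukushima quotient tends to the gradient of the merit function everywhere exactly when the system is symmetric. This equivalence is Hölder stable, with constants independent of the dimension, and for $n\ge3$ the best exponent has order $1/\kappa$. Under Assumption 3.1 alone, the quotient also tends to the exact gradient for some nonsymmetric systems, for every indefinite inertia in dimension at least three. We have not determined the best numerical constant in the exponent.
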